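# Dimension-Free Stability of Phase Retrieval from One or Two Quadratic Phase Illuminations: A Diophantine Criterion for Gaussian Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $N\times N$ image from oversampled diffraction patterns taken with the deterministic illumination $e^{id|n|^2}$. One pattern is recorded for a real image, and two, with shifts $\pm d$, for a complex image. For white Gaussian images and fixed $d$, we prove that the data determine the image with a global Lipschitz constant independent of $N$, with probability tending to one, if and only if $d/\pi$ is badly approximable. For such shifts and images, the RAAR algorithm with $0<\beta<1$ converges locally at a rate independent of $N$. It has no false fixed point once $\beta$ exceeds a threshold independent of $N$. The constants are not explicit, and convergence from arbitrary starting points is not claimed.

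## 1 Introduction

Detectors in X-ray imaging, electron microscopy and optics record the modulus of a diffracted wave and lose its phase. Phase retrieval is the task of computing the object from such records. In two dimensions, one oversampled pattern determines almost every image up to trivial ambiguities [1].

Uniqueness says little about noisy data or about algorithms. The classical problem can be very badly conditioned [2], and projection methods often stagnate on it. What one needs is stability: two objects with nearly equal data should be nearly equal, with a constant that does not deteriorate as the image grows.

Random illumination is the usual remedy. One or two random masks restore uniqueness up to a constant phase [3] and give local convergence of the Douglas–Rachford method [4]. With a growing number of random masks, a fixed object can be recovered by convex programming [5]. Recent work has brought that number down to order $\log N$ [6, 7], and the stability estimate of [7] loses a factor $\log^2N$. For deterministic Fresnel data, Maretzke and Hohage [8] proved stability of the weak-object linearization, with constants that depend on the Fresnel number.

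Li and Zhou [9] proposed replacing the random mask by the quadratic phase $e^{id|n|^2}$, which Fresnel propagation supplies without any mask. They used one pattern for real images and two for complex images, and reconstructed with Luke's relaxed averaged alternating reflections (RAAR) algorithm [10]. Their analysis rests on a spectral gap $\sigma_2<1$ whose size they do not estimate. They examined stability and the choice of $d$ by simulation.

We decide when this setup is stable uniformly in the image size, for white Gaussian images. Since the problem is scale invariant, this means for all but a vanishing fraction of the unit sphere. Some exceptions are unavoidable, because all one-pixel images of unit modulus have the same data. The answer is arithmetic:

- If $d/\pi$ is badly approximable, for example $d=\pi\sqrt2$, the image is separated from *every* competitor with a constant independent of $N$. The spectral gap is then bounded below as well.
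- For every other $d$, and hence for almost every $d$, both quantities tend to zero along a sequence of sizes.

Theorem 4 gives a criterion for each large $N$ and allows $d$ to depend on $N$. The number of patterns is minimal, since one pattern cannot distinguish a complex image from its twin.

The proof has two parts. We first show that one pattern determines the diffracted field on most small windows, up to a phase and a conjugation. This is an infinite-size version of the irreducibility argument in [1]. A trace computation then shows that these local ambiguities are incompatible with the second pattern, or with the reality constraint.

Several ingredients have antecedents. Expanding in the correlations of a Gaussian signal under a Hadamard-type matrix follows Dudeja and Bakhshizadeh [11]. Isolating trivial eigenvalues by traces goes back to Broder and Shamir [12]. Differences of translates appear as unstable directions in [2]. Fixed points of RAAR and of related methods were studied in [13, 14].

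Section 2 describes the measurements and proves the local uniqueness result. Section 3 states the main theorem and derives its consequences for RAAR. The main theorem is proved in Section 4. Section 5 discusses the choice of $d$, and Section 6 concludes.

## 2 Measurement setup and preliminaries

We write $e(t)=e^{2\pi it}$ and $\|t\|_{\mathbb T}=\operatorname{dist}(t,\mathbb Z)$. Inner products are real: $\langle u,v\rangle=\operatorname{Re}\sum\bar u_iv_i$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Oversampled diffraction patterns

Let $\mathcal N=\{0,\dots,N-1\}^2$ and $n_0=(\lfloor N/2\rfloor,\lfloor N/2\rfloor)$, and put
$$\mathcal Ff(\xi)=\frac1N\sum_{n}f(n)\,e\big(-(n-n_0)\cdot\xi/N\big).$$
Sampled on $\mathbb Z_N^2$, this is a unitary map on $\mathbb C^{\mathcal N}$. The detector samples the finer lattice $\Lambda=(\frac12\mathbb Z)^2$. As in [9], there are two cases:

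- **(a)** *one pattern*: $L=1$, $\mathbb K=\mathbb R$, $d_1=d$;
- **(b)** *two patterns*: $L=2$, $\mathbb K=\mathbb C$, $d_1=d$, $d_2=-d$.

An image $x\in\mathcal X=\mathbb K^{\mathcal N}$ has the *fields* $X_j=\sqrt{2/L}\,\mathcal F(e^{id_j|n|^2}x)$. The propagation operator
$$Ax=8^{-1/2}\big(X_j(\xi)\big)_{j\le L,\ \xi\in\Lambda/N\mathbb Z^2}$$
is an isometry. The data of the true image $x_0$ are $b=|Ax_0|$.

We call $x_0$ *Gaussian* if its real coordinates are independent standard normal variables. Then $b$ has no zero entry, almost surely. In case (b), an arbitrary pair of shifts reduces to $\pm d$ with $d=(d_1-d_2)/2$, because the mean shift can be absorbed into $x_0$.

Let $\operatorname{dist}(x,x_0)=\min\{\|x-ux_0\|:u\in\mathbb K,\ |u|=1\}$ and $\omega=Ax_0/b$. Define
$$\kappa=\inf_{\operatorname{dist}(x,x_0)>0}\frac{\big\||Ax|-b\big\|}{\operatorname{dist}(x,x_0)},\qquad
\sigma_2=\max_{h\in\mathcal X,\ \|h\|=1,\ h\perp ix_0}\|\operatorname{Im}(\bar\omega\circ Ah)\|.$$
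Thus $1/\kappa$ is the global Lipschitz constant of recovery at $x_0$, and $\sigma_2$ is the singular value used in [4, 9]. Taking $x=x_0+th$ with $t\to0$ gives
$$\kappa^2\le1-\sigma_2^2. \tag{1}$$

### 2.2 The phase shift

Put $\alpha=2d/\pi$ and
$$\lambda_N=\min_{k\ge1}\max\big(k/N,\ N\|k\alpha\|_{\mathbb T}\big).$$
Dirichlet's theorem gives $\lambda_N\le1$. A number $\alpha$ is *badly approximable* if $\inf_{k\ge1}k\|k\alpha\|_{\mathbb T}>0$. This holds for $2d/\pi$ exactly when it holds for $d/\pi$.

**Lemma 1.** *Suppose $\lambda_N\ge\lambda>0$ and $N\ge2$. For $s\in\{1,2\}$, any real $t$, and any interval $I$ of at most $N$ integers,*
$$\Big|\sum_{m\in I}e^{i\pi s\alpha m^2}e(tm)\Big|^2\le C_\lambda N\log N.$$

*Proof.* Expanding the square and summing geometric series gives the bound $\sum_{|j|<2N}\min(N,\|j\alpha\|_{\mathbb T}^{-1})$. In a range of $j$ of length less than $\lambda N$, the points $j\alpha$ are $\lambda/N$-separated modulo one. Each such range contributes $O(\lambda^{-1}N\log N)$, and $O(1/\lambda)$ ranges suffice. ∎

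### 2.3 Local uniqueness from one pattern

Let
$$w(\xi)=(1+|\xi_1|)^{-3/2}(1+|\xi_2|)^{-3/2},\qquad \|H\|_w^2=\sum_{\xi\in\Lambda}w(\xi)|H(\xi)|^2.$$
Let $\mathcal B$ be the space of tempered functions on $\mathbb R^2$ with spectrum in $[-\frac12,\frac12]^2$ and $\|H\|_w<\infty$. They extend to entire functions, and we write $H^*(z)=\overline{H(\bar z)}$.

Since $\Lambda$ oversamples this band, $H=\sum_{\xi\in\Lambda}H(\xi)\varphi_0(\cdot-\xi)$ for a fixed Schwartz function $\varphi_0$. This has three standard consequences:

- A bounded sequence in $\mathcal B$ has a subsequence converging pointwise to an element of $\mathcal B$.
- On any line parallel to an axis, $\int|H|^2(1+|t|)^{-3/2}dt<\infty$.
- With $\langle z\rangle=1+|z|$ and $E(z)=e^{\pi|\operatorname{Im}z_1|+\pi|\operatorname{Im}z_2|}$, the Phragmén–Lindelöf principle and Cauchy's estimate give

$$|\partial^\nu H(z)|\le C\|H\|_w\langle z\rangle^2E(z),\qquad z\in\mathbb C^2,\ |\nu|\le2. \tag{2}$$

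Near any detector point, the field of a large Gaussian image resembles
$$W(\xi)=\sum_{m\in\mathbb Z^2}\gamma_m\operatorname{sinc}(\xi_1-m_1)\operatorname{sinc}(\xi_2-m_2).$$
Here $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, and the real and imaginary parts of the $\gamma_m$ are independent standard normal variables. The field $W$ is stationary, with constant spectral density on the square. It lies in $\mathcal B$ almost surely.

**Proposition 2.** *Almost surely, the following hold for all $H\in\mathcal B$.*

1. *If $|H|=|W|$ on $\Lambda$, then $H$ is a constant multiple of $W$ or of $W^*$.*
2. *If $\operatorname{Re}(\bar WH)=0$ on $\Lambda$, then $H$ is a constant multiple of $W$.*

*Proof.* Constants here may depend on the realization of $W$ and on $H$.

*Step 1: the hypotheses extend to $\mathbb R^2$.* Let $\Delta$ be $|H|^2-|W|^2$ in case 1 and $\operatorname{Re}(\bar WH)$ in case 2. Consider a line parallel to an axis, with rational fixed coordinate, on which $\Delta$ vanishes for $t\in\frac12\mathbb Z$. By (2), $\Delta/\sin2\pi t$ is a polynomial. Since $\int|\Delta|(1+|t|)^{-3/2}dt<\infty$, it is a constant $a$.

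In case 1 we have $a\sin2\pi t\ge-|W|^2$. The values of $W$ on each progression $\pm\frac14+\mathbb Z$ are independent and identically distributed, so their moduli have infimum zero. Hence $a=0$.

In case 2, take a Schwartz function $\varphi$ with spectrum in $[-1,1]$ and integral one. For large integers $s$,
$$\int\Delta(t)\varphi(t/s)e(-t)\,dt=\frac{as}{2i}.$$
Only frequencies of $W$ within $1/s$ of $\pm\frac12$ contribute to the left side. We may therefore replace $W$ by a smoothly filtered process $W_s$ of variance $O(1/s)$. By Fatou's lemma, $\int|W_s|^2|\varphi(t/s)|\,dt$ is almost surely bounded along a subsequence. Also $\int|H|^2|\varphi(t/s)|\,dt=O(s^{3/2})$. The Cauchy–Schwarz inequality gives $|a|s=O(s^{3/4})$ along that subsequence, so $a=0$.

Apply this first to the horizontal lines through $\Lambda$, and then to all vertical lines with rational abscissa. It follows that $\Delta\equiv0$.

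*Step 2: a lower bound.* We claim that almost surely
$$|W(z)|+|\nabla W(z)|\ge c\langle z\rangle^{-15}E(z),\qquad z\in\mathbb C^2. \tag{3}$$
For a unit vector $(a_0,a)\in\mathbb C^3$,
$$\mathbb E|a_0W(z)+a\cdot\nabla W(z)|^2=2\int_{[-\frac12,\frac12]^2}|a_0+2\pi i\,a\cdot s|^2e^{-4\pi s\cdot\operatorname{Im}z}\,ds\ge c\langle z\rangle^{-4}E(z)^2.$$
The inequality follows by integrating over a corner square of side $1/\langle z\rangle$.

Consequently, when $\langle z\rangle\le r$, the left side of (3) is below $r^{-15}E(z)$ with probability $O(r^{12-90})$. A net of mesh $r^{-18}$ in this ball has $O(r^{76})$ points. By the Borel–Cantelli lemma, for all large integers $r$ this happens at no net point. The bound (2) extends the estimate from the net to the ball, which proves (3).

*Step 3: the zero set is connected.* By (3), $Z_0=\{W=0\}\subset\mathbb C^2$ is a smooth curve. Put
$$F(z)=\operatorname{sinc}^{100}(z_1/100)\operatorname{sinc}^{100}(z_2/100),\qquad Z_u=\{W+uF=0\}.$$
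Then $|F|+|\nabla F|\le C\langle z\rangle^{-100}E$. For bounded $u$ and large $z\in Z_u$, (3) gives $|\nabla(W+uF)|\ge c\langle z\rangle^{-15}E$.

Let $\Sigma$ be the set of $u$ for which this gradient vanishes somewhere on $Z_u$. Such points stay bounded when $u$ does, so $\Sigma$ is analytic by Remmert's proper mapping theorem. Since $0\notin\Sigma$, it is discrete.

The zeros of $F$ form countably many lines, and almost surely $W$ vanishes identically on none of them. It therefore suffices to connect two points $p,q\in Z_0$ at which $F\ne0$. The complement of a proper analytic set is connected, so we can join $p$ to $q$ by a smooth path $\gamma:[0,1]\to\{F\ne0\}$ along which $u(t)=-(W/F)(\gamma(t))$ avoids $\Sigma$. Note that $u(0)=u(1)=0$.

On $Z_{u(t)}$, consider the flow
$$\dot z=-\dot u\,F\,\overline{\nabla(W+uF)}\big/|\nabla(W+uF)|^2.$$
Its speed is $O(\langle z\rangle^{-85})$, so it defines homeomorphisms $\Phi_t:Z_0\to Z_{u(t)}$. The path $\Phi_t^{-1}\gamma(t)$ joins $p$ to $\Phi_1^{-1}q$ inside $Z_0$.

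Every component of $Z_0$ is unbounded, and $\Phi_1$ moves a distant point $z$ by $O(\langle z\rangle^{-85})$. By (2), (3) and the implicit function theorem, all points of $Z_0$ within $c\langle z\rangle^{-17}$ of $z$ lie in the component of $z$. Hence $\Phi_1$ preserves each component, and $p$ is connected to $q$.

*Step 4: division.* Suppose $Y\in\mathcal B$ vanishes on $Z_0$. Then $U=Y/W$ is entire. For large $z$, expand $W$ along the complex line of steepest ascent through $z$. By (2) and (3), $|W|\ge c\langle z\rangle^{-33}E$ holds either at $z$ or on the circle of radius $\langle z\rangle^{-18}$ about $z$ in that line. By the maximum principle, $U$ has polynomial growth, so it is a polynomial.

If $U$ were not constant, it would be nonconstant on some horizontal or vertical line of $\mathbb Z^2$. On that line $|W|\ge1$ infinitely often, which contradicts $\|Y\|_w<\infty$. So $Y$ is a constant multiple of $W$.

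In case 1, $HH^*=WW^*$. Since $Z_0$ is smooth and connected, $H$ or $H^*$ vanishes on it. In case 2, $W^*H=-WH^*$. Almost surely $W^*$ is not a multiple of $W$, so it does not vanish identically on $Z_0$. Hence $H$ does. ∎

Compactness turns this into an inequality that depends on only finitely many samples.

**Corollary 3.** *Let $Q_0\subset\mathbb Z^2$ be finite and $\eta>0$. There are $M,\epsilon>0$, a finite set $\Lambda_0\subset\Lambda$, and a compact set $\mathcal K=-\mathcal K\subset\mathbb C^{\Lambda_0}$ with the following properties. First, $\mathbb P(W|_{\Lambda_0}\notin\mathcal K)\le\eta/2$. Second, if $X\in\mathbb C^\Lambda$ and $X|_{\Lambda_0}$ is within $\epsilon$ of $\mathcal K$ in the maximum norm, then for all $H\in\mathcal B$,*
$$\operatorname{dist}_{\ell^2(Q_0)}\big(H,\ \mathbb CX+\mathbb C\bar X\big)\le\eta\|H\|_w+M\big\||X+H|-|X|\big\|_w. \tag{4}$$

*Proof.* Fix a realization $W$ satisfying Proposition 2. We show that (4) holds, for some $M$, on a neighborhood of $W$ in the product topology.

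Otherwise there are $X_l\to W$ pointwise and $H_l=t_lY_l$, with $t_l>0$ and $\|Y_l\|_w=1$, that violate (4) with $M=l$. Then
$$t_l^{-1}\big\||X_l+t_lY_l|-|X_l|\big\|_w\to0.$$
Pass to a subsequence with $Y_l\to Y\in\mathcal B$ and $t_l\to t\in[0,\infty]$. On $\Lambda$ we obtain:

- $\operatorname{Re}(\bar WY)=0$ if $t=0$;
- $|W+tY|=|W|$ if $0<t<\infty$;
- $Y=0$ if $t=\infty$.

In each case $Y=aW+a'\bar W$ for some constants $a,a'$. Then $Y_l-aX_l-a'\bar X_l\to0$ on $Q_0$, a contradiction.

Now choose a symmetric compact set of such realizations, of probability at least $1-\eta/2$. Finitely many of the neighborhoods cover it, and their union contains every $X$ that is close enough to it on a large enough finite set. ∎

## 3 Stability and convergence of the RAAR algorithm

### 3.1 The main theorem

**Theorem 4.** *Let $x_0$ be Gaussian, in case (a) or (b). The shift $d$ may depend on $N$.*

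1. *For every $\lambda>0$ there are $c_\lambda>0$ and $N_\lambda$ such that, if $N\ge N_\lambda$ and $\lambda_N\ge\lambda$, then with probability at least $1-N^{-1/300}$,*
$$\big\||Ax|-|Ax_0|\big\|\ge c_\lambda\operatorname{dist}(x,x_0)\qquad\text{for all }x\in\mathcal X.$$
2. *There is an absolute constant $C$ such that, for all $N$ and $d$, with probability at least $1-C/N$,*
$$\kappa^2\le1-\sigma_2^2\le C\lambda_N.$$

**Corollary 5.** *Fix $d$, and let $x_0$ be Gaussian. The following are equivalent:*

1. *$d/\pi$ is badly approximable.*
2. *$\mathbb P(\kappa\ge c)\to1$ as $N\to\infty$, for some $c>0$.*
3. *$\mathbb P(\sigma_2\le1-c)\to1$ as $N\to\infty$, for some $c>0$.*

*Proof.* If $k\|k\alpha\|_{\mathbb T}\ge c$ for all $k$, then $\lambda_N^2\ge c$ for all $N$. So 1 implies 2, and 2 implies 3 by (1). If $k\|k\alpha\|_{\mathbb T}\le\epsilon^2<1$, then $\lambda_N\le2\epsilon$ for $N=\lceil k/\epsilon\rceil$. So 3 fails when 1 does. ∎

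### 3.2 RAAR in the Fourier domain

Let $P$ be the orthogonal projection onto $A\mathcal X$, and let $P^\perp=I-P$. Put $z=b\circ y/|y|$, with an arbitrary unit phase where $y$ vanishes. One RAAR step [9, 10] is
$$y^+=Pz+P^\perp\big(\beta y-(2\beta-1)z\big). \tag{5}$$
The image estimate $x^+\in\mathcal X$ is defined by $Ax^+=Py^+$. The *solutions* are the vectors $uAx_0$ with $u\in\mathbb K$ and $|u|=1$.

**Theorem 6.** *Suppose $\kappa>0$, $b$ has no zero entry, and $0<\beta<1$.*

1. *Let $\max\{\beta,\,1-\beta\kappa^2\}<\eta^2<1$. In a neighborhood of the solutions, each step multiplies the distance to them by at most $\eta$.*
2. *Suppose $\beta/(1-\beta)\ge1+\kappa^{-2}$. Then every fixed point of (5) is a solution. Moreover, if the step is computed from noisy data $\tilde b\ge0$, then for every $y$,*
$$\operatorname{dist}(x^+,x_0)\le\frac{3}{1-\beta}\Big(\|y^+-y\|+\|\tilde b-b\|\Big).$$

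On the event of Theorem 4(1), the rate $\eta$ and the threshold for $\beta$ can be chosen independently of $N$. The neighborhood in part 1 may depend on $x_0$ and $N$. Part 2 says that RAAR cannot stall: a short step certifies a small error, wherever it occurs.

*Proof.* Put $\nu=y-z$, so that $y^+=\beta(Pz+P^\perp\nu)+(1-\beta)z$.

*Part 1.* Let $y_0$ be the solution nearest to $y$. Write $y-y_0=t+t'$, with $t$ tangent and $t'$ normal to the torus $\{|y|=b\}$ at $y_0$. To first order, $z-y_0=t$ and $\nu=t'$. In case (b) we have $t\perp iy_0$, so in both cases $\|Pt\|\le\sigma_2\|t\|$. By convexity of the squared norm,
$$\|y^+-y_0\|^2\le(\beta\sigma_2^2+1-\beta)\|t\|^2+\beta\|t'\|^2+o(\|y-y_0\|^2).$$
Now apply (1).

*Part 2.* First take exact data. From (5),
$$y^+-y=-P\nu-(1-\beta)P^\perp\nu-\beta P^\perp z.$$
Hence
$$\Big\|\nu+\frac{\beta}{1-\beta}P^\perp z\Big\|\le r:=\frac{\|y^+-y\|}{1-\beta}.$$
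Let $y_0$ be the solution nearest to $Pz$, and put $\Delta=z-y_0$. Since $z$ is at least as close to $y$ as $y_0$ is, $\|\Delta\|^2+2\langle\nu,\Delta\rangle\ge0$. Therefore
$$\frac{2\beta}{1-\beta}\|P^\perp z\|^2\le\|\Delta\|^2+2r\|\Delta\|.$$
On the other hand, $\kappa\|P\Delta\|\le\||Pz|-b\|\le\|P^\perp z\|$, so $\|\Delta\|^2\le(1+\kappa^{-2})\|P^\perp z\|^2$. Together these give $\|\Delta\|\le2r$.

At a fixed point $r=0$, so $\Delta=0$, $\nu=0$ and $y=y_0$. Finally, replacing $b$ by $\tilde b$ changes $y^+$ by at most $\|\tilde b-b\|$, which gives the stated bound. ∎

## 4 Spectral gap and the proof of Theorem 4

### 4.1 A trace formula

Split the coordinates of $\mathbb R^D$ into *blocks* $v$ of size at most $\ell=\log^7D$. Let $J$ be a symmetric orthogonal matrix with entries $|J_{ab}|\le\ell/\sqrt D$. We write $\mathbb E$ for expectation over $g\sim N(0,I+J)$, and $\mathbb E_0,\mathbb P_0$ for the law $g\sim N(0,I)$.

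Let $0<\rho<1$. Let $\Psi=\bigoplus_v\psi_v(g_v)$, where each $\psi_v$ is an even measurable function whose values are symmetric matrices, and
$$\|\psi_v\|\le1,\qquad\mathbb E_0\psi_v=0,\qquad\mathbb E_0\psi_v^2\preceq\rho I. \tag{6}$$
On block-diagonal matrices $Z$, with the Hilbert–Schmidt norm, define
$$\mathcal J(Z)=\text{the block-diagonal part of }JZJ,\qquad \mathcal Y(Z)_v=\mathbb E_0[\psi_vZ_vg_vg_v^T].$$
Both are symmetric contractions. For $\mathcal Y$ this follows from $\langle Z',\mathcal YZ\rangle=\mathbb E_0\langle Z'g,\Psi Zg\rangle$.

**Lemma 7.** *For large $D$ and $5\le k\le\ell$,*
$$\big|\mathbb E\operatorname{tr}(\Psi J)^k-\operatorname{tr}(\mathcal Y\mathcal J)^k\big|\le D^{-1/200}+D\rho^{k/2-4}.$$

*Proof.* *Step 1: expansion in diagrams.* Write the trace as the sum of $\operatorname{tr}(\psi_{v_1}J_{v_1v_2}\cdots\psi_{v_k}J_{v_kv_1})$ over sequences of blocks. Each term involves at most $k\ell$ coordinates of $g$. The sum of $|J_{ab}|$ over pairs of these coordinates is at most $D^{-1/3}$. Their density relative to the standard Gaussian is
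$$\sum_{m\ge0}\frac1{2^mm!}\sum_{a_1,b_1,\dots,a_m,b_m}J_{a_1b_1}\cdots J_{a_mb_m}\,{:}g_{a_1}g_{b_1}\cdots g_{a_m}g_{b_m}{:},$$
as one checks on characteristic functions. Here the colons denote the Hermite (Wick) monomial. Its $L^2$ norm is at most $\sqrt{(2m)!}\le2^mm!$, so the $m$-th term has norm at most $D^{-m/3}$. Discarding all $m>6k$ changes the expected trace by $O(D^{1-k})$.

Group the remaining terms by a multigraph. Its vertices are the classes of positions $1,\dots,k$ that carry the same block. It has $k$ *walk edges*, forming a closed walk through all vertices, and $m$ *covariance edges*. Loops are allowed, and a symmetry factor at most one is attached.

Each edge carries the matrix $J$. A vertex labeled $v$, visited $p$ times and with $p'$ covariance edge ends, carries the tensor $\mathbb E_0[\psi_v^{\otimes p}\otimes{:}g_v^{\otimes p'}{:}]$. By evenness and (6), this tensor vanishes unless $p'$ is even and $(p,p')\ne(1,0)$. So all degrees are even and at least four.

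The labels must be distinct. We remove this restriction by Möbius inversion, which merges groups of vertices with a factor $(-1)^{j-1}(j-1)!$ for each group of size $j$. A merged vertex has degree at least eight. After absorbing these factors, the entries of each vertex tensor are at most $(12k)^{\deg}$. We call the resulting object a *diagram*. Its value is the contraction of its tensors, summed freely over all labels.

*Step 2: reduction.* Let $\chi=\frac12\sum(\deg-4)$. A vertex is a *junction* if its degree exceeds four, or if it is joined to some other vertex by an odd number of edges. Let $s$ be the number of junctions, and put $q=s+\chi$.

Any other vertex is either a *link*, with two neighbors each joined by a double edge, or an *end*, with a single neighbor. A link is *straight* if the walk crosses it from one neighbor to the other. Otherwise it is *turning*, and the walk never crosses it.

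Deleting the junctions leaves paths or, when $s=0$, possibly a single cycle. Each component has at most two ends. It also has at most two turning links, since the walk is trapped between consecutive turning links and yet visits every vertex. If $s\ge1$, there are at most $4s+2\chi$ components.

Keep the junctions, the ends and the turning links; if there are none, keep one arbitrary vertex. The kept vertices have total degree $O(q+1)$.

A straight link visited once acts as $\mathcal Y$ on its pairs of indices. One visited twice acts as $Z\mapsto\mathbb E_0[\Psi Z\Psi]$, up to a transposition, and this map has norm at most $\rho$. For coordinates $a,a'$ in one block, $\|\mathcal J(e_ae_{a'}^T)\|^2\le\ell^5/D$. So summing over a maximal chain of straight links gives an array with entries at most
$$\ell^5D^{-1}\rho^{\,j},$$
where $j$ is the number of its links that are visited twice. We replace the chain by a double edge carrying this array.

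The reduced graph has, say, $t$ vertices and $2t+\chi$ edges. Each vertex has at most $D\ell^{\deg}$ choices of indices, and each edge costs at most $\ell^3D^{-1/2}$. The value is therefore at most
$$\ell^{C(q+1)}D^{-\chi/2}. \tag{7}$$

There are at most $\ell^{C(q+1)}$ diagrams with a given $q$. Indeed, a diagram is determined by its reduced graph, the chain lengths, the first step of the walk, the choice made at each departure from a kept vertex, and the way each merged vertex splits. At straight links the walk has no choice.

*Step 3: diagrams with a junction.* Reduction preserves the parity of edge multiplicities. So, in the reduced graph, each junction of degree four is joined to some vertex by exactly one edge, and that edge carries $J$.

At most $\chi$ vertices have degree above four, and their total degree is at most $6\chi$. Hence at least $(s-7\chi)/2$ such single edges have both endpoints of degree four. A greedy choice yields $m'\ge\max(0,(s-7\chi)/64)$ of them, such that the endpoints of different chosen edges are distinct and nonadjacent.

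Fix the indices at all other vertices. The remaining sum factors over the chosen edges, and each factor has the form
$$\Big|\sum_{a,b}f(a)J_{ab}f'(b)\Big|\le D\|f\|_\infty\|f'\|_\infty.$$
This improves (7) by the factor $D^{-m'/2}$. Since $\chi+m'\ge q/64$, all diagrams with a junction contribute at most
$$\sum_{q\ge1}\ell^{Cq}D^{-q/128}=o(D^{-1/200}).$$

*Step 4: diagrams without junctions.* Here $q=0$. Suppose some straight link is visited once. Then each of its double edges contains exactly one walk edge. This is impossible at an end, at a turning link, or at a link visited twice, so both neighbors are also straight links visited once. The diagram is thus the doubled $k$-cycle. It occurs once, with value $\operatorname{tr}(\mathcal Y\mathcal J)^k$.

In every other diagram at most four vertices are kept, and all straight links are visited twice. The chains then contain at least $k/2-4$ such links. These diagrams contribute at most $\ell^C\rho^{k/2-4}$. ∎

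### 4.2 Windows and local projections

From now until the proof of part 2, we assume $\lambda_N\ge\lambda$, where $0<\lambda\le1$. Constants may depend on $\lambda$. We will choose a large integer $R=R(\lambda)$, and then take $N$ large. Constants are independent of $R$ unless they carry it as a subscript.

Let $Gx=(X_j(\xi))_{j\le L,\ \xi\in\mathbb Z_N^2}$ be the integer samples of the fields. We regard $Gx$ as a vector in $\mathbb R^D$, with $D=2LN^2$, and note that $\|Gx\|^2=2\|x\|^2$. Let $J$ be the orthogonal reflection with fixed space $G\mathcal X$. Then $g=Gx_0$ has law $N(0,I+J)$.

Put $\mu(n)=e^{i\pi\alpha|n|^2}$. After applying $\mathcal F^{-1}$ in each pattern, $J$ becomes
$$f\mapsto\mu\bar f\ \text{ in case (a)},\qquad (f_1,f_2)\mapsto(\mu f_2,\bar\mu f_1)\ \text{ in case (b)}. \tag{8}$$
By Lemma 1, the entries of $J$ are $O(N^{-1}\log N)$, as Section 4.1 requires.

Cut $\mathbb Z_N$ into intervals with lengths between $R$ and $2R$. In each pattern, the products of these intervals are the *windows* $Q$, with corners $\xi_Q$.

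Let $B=\lceil\log^3N\rceil$. Group the intervals cyclically into runs of between $B$ and $2B$ intervals. Products of runs are the *blocks*, and they have real dimension at most $\ell$. Shifting the grouping by $0,\dots,B-1$ intervals gives $B$ partitions into blocks.

A window is *inner* if its distance from the complement of its block is at least $\log^2N$. Each window fails to be inner for only a fraction $O(1/\log N)$ of the partitions.

Apply Corollary 3 with $Q_0=\{0,\dots,2R\}^2$ and $\eta=R^{-2}$. Each field is the interpolant of its integer samples:
$$X_j(\xi)=\sum_{m\in\mathbb Z_N^2}X_j(m)\phi_N(\xi-m),\qquad \phi_N(\xi)=N^{-2}\sum_{n\in\mathcal N} e\big(-(n-n_0)\cdot\xi/N\big).$$
For an inner window $Q$, define $\tilde X_Q$ on $\Lambda_0$ by evaluating this sum for $g$ at the points $\xi_Q+\Lambda_0$, keeping only the samples $m$ in the block of $Q$. The omitted coefficients have square sum $O(\log^{-2}N)$.

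Since $I+J\preceq2I$, a Gaussian tail bound shows that the following event has probability at least $1-N^{-1}$:
$$\max_{\Lambda_0}\big|X_j(\xi_Q+\cdot)-\tilde X_Q\big|<\epsilon/2\quad\text{for all partitions and all inner }Q. \tag{9}$$

Call an inner window *bad* if $\tilde X_Q$ is at distance at least $\epsilon/2$ from $\mathcal K$. Other windows are never bad. Under $\mathbb P_0$, the vector $\tilde X_Q$ converges in law to $W|_{\Lambda_0}$, uniformly in $Q$. Hence $\mathbb P_0(Q\text{ bad})\le R^{-2}$ for large $N$.

Define the orthogonal projection $\Pi=\bigoplus_Q\Pi_Q$ as follows:

- on a bad window, $\Pi_Q=I$;
- on any other window, $\Pi_Q$ projects onto $\mathbb Cg_Q+\mathbb C\bar g_Q$.

On each block, $\Pi$ is an even function of the samples in that block. It is complex linear, and $\Pi g=g$.

The law of $g_Q$ under $\mathbb P_0$ is invariant under real rotations of $\mathbb C^Q$. So the projection onto $\mathbb Cg_Q+\mathbb C\bar g_Q$ has mean $2I/|Q|$, and
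$$\mathbb E_0\Pi\preceq\rho I,\qquad\rho:=3R^{-2}.$$
Consequently $\Psi=\Pi-\mathbb E_0\Pi$ satisfies (6), and $-\rho I\preceq\Psi\preceq I$.

**Lemma 8.** *On the event (9), for every $h\in\mathcal X$ there is one of the $B$ partitions for which*
$$\|(I-\Pi)Gh\|^2\le C\big(R^{-4}+1/\log N\big)\|h\|^2+C_R\big\||A(x_0+h)|-b\big\|^2.$$

*Proof.* By averaging, choose a partition whose non-inner windows carry $O(1/\log N)$ of $\|Gh\|^2$. Bad windows contribute nothing to the left side. On each remaining window, apply (4) to the fields of $x_0$ and $h$, translated by $\xi_Q$. Square and sum over $Q$, using $\sum_\Lambda w<\infty$. ∎

### 4.3 The deterministic spectrum

Let $\mathcal M$ be the space of real-linear maps $u\mapsto\phi\circ u+\phi'\circ\bar u$, where the complex functions $\phi,\phi'$ are constant on each window. Let $\mathcal S$ be the orthogonal projection onto $\mathcal M$.

Let $\mathcal M_0\subset\mathcal M$ consist of the multiplications by one complex constant in each pattern. It has dimension $2L$. By (8), $\mathcal J$ acts on it as an involution.

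**Lemma 9.** *We have $\|\mathcal Y-\mathcal S\|\le C/R$. Moreover, there is $\theta=\theta(\lambda)\in(0,1)$ such that, for all large $R$ and $N$, the restriction of $\mathcal S\mathcal J\mathcal S$ to $\mathcal M_0^\perp$ has norm at most $\theta$.*

*Proof.* The operator $\mathcal Y$ is within $\rho$ of the positive operator whose quadratic form is $\mathbb E_0\|\Pi Zg\|^2$. That operator is the identity on $\mathcal M$, because $\Pi Zg=Zg$ there. It remains to bound the form by $C\|Z\|^2/R$ for $Z\perp\mathcal M$.

Let $Z_Q$ denote the rows of $Z$ in the window $Q$. The Gram matrix of $g_Q,ig_Q,\bar g_Q,i\bar g_Q$ has mean $2|Q|I$, and its entries have variance $O(|Q|)$. So, outside an event of probability $O(R^{-2})$, this matrix dominates $|Q|I$ and $Q$ is not bad. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(R^{-1})\|Z_Q\|^2$ to the form.

Off that event, $\|\Pi_QZ_Qg\|^2$ is at most $|Q|^{-1}$ times the sum of the squared inner products of $Z_Qg$ with the four vectors. Each inner product is a quadratic form in $g$. Its mean is zero because $Z\perp\mathcal M$, and its variance is at most $2\|Z_Q\|^2$. Summing over $Q$ proves the first assertion.

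For the second, apply $\mathcal F^{-1}$. In each pattern, an element of $\mathcal M$ becomes $\sum_k(a_kS_k+b_kU_k)$, where
$$S_kf(n)=f(n-k),\qquad U_kf(n)=\overline{f(k-n)},$$
with indices reduced modulo $N$. Orthogonality to $\mathcal M_0$ means $a_0=0$. Terms with different $k$ are orthogonal, and so are linear and antilinear terms.

By (8), conjugation by $J$ multiplies the entries of $S_k$ by $\mu(n)\bar\mu(n-k)$, and those of $U_k$ by $\mu(n)\mu(k-n)$. This holds up to complex conjugation and exchange of the two patterns. The coupling between coefficients with index $k$ is therefore bounded by the modulus of the average of the corresponding factor over $n\in\mathcal N$.

For $U_k$, this average is $o(1)$ uniformly in $k$, by Lemma 1 with $s=2$.

For $S_k$, suppose $0<|k|_\infty\le\delta N$ with $\delta<\lambda$, and take a coordinate $k_i\ne0$. Then $\|k_i\alpha\|_{\mathbb T}\ge\lambda/N$, so the average has modulus at most
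$$2\delta+\Big|\frac1N\sum_{m=0}^{N-1}e(\alpha k_im)\Big|\le2\delta+1-c\lambda^2.$$

Finally, a function $\phi$ that is constant on windows changes under a unit translation by at most $2R^{-1/2}\|\phi\|$ in norm. Hence
$$\sum_{|k|_\infty>\delta N}|a_k|^2\le C\delta^{-2}R^{-1}\sum_k|a_k|^2.$$
Take $\delta=c\lambda^2/8$ and then $R$ large. The assertion follows with $\theta=1-c\lambda^2/2$. ∎

### 4.4 The random spectrum

**Proposition 10.** *Let $R$ be large enough in terms of $\lambda$, let $N$ be large, and fix a partition. With probability $1-O(D^{-1/400})$, every $h\in\mathcal X$ orthogonal to $\mathbb Kx_0$ satisfies*
$$\|(I-\Pi)Gh\|^2\ge\rho\|Gh\|^2.$$

*Proof.* Put $T=\Psi J$. We show that a violating $h$ would give $T^2$ an extra eigenvalue near one, and we count such eigenvalues with Lemma 7.

*Non-real eigenvalues are small.* The eigenvalues of $T$ have modulus at most one, and they are the roots of $\det(\tau J-\Psi)$. Suppose $\Psi y=\tau Jy$ with $\tau$ non-real and $y\neq0$ in the complexification. Then $y^*\Psi y=\tau\,y^*Jy$, which forces $y^*\Psi y=0$. Since $(I-\Psi)(\rho I+\Psi)\succeq0$, we get
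$$|\tau|^2\|y\|^2=\|\Psi y\|^2\le\rho\|y\|^2.$$

*Almost invariant vectors give eigenvalues.* Let $\mathcal H\subset\ker(J-I)$ be a subspace on which $\|(I-\Pi)u\|^2\le\rho\|u\|^2$. For $u\in\mathcal H$ and $u'\in\ker(J+I)$,
$$\|\Pi(u+u')\|^2\ge(1-\rho)\|u\|^2-2\sqrt\rho\,\|u\|\|u'\|\ge(1-3\rho)\|u\|^2-\tfrac12\|u'\|^2.$$
If $\rho<1/12$, it follows that $(1-5\rho)J-\Psi$ is negative definite on $\mathcal H\oplus\ker(J+I)$. In contrast, $2J-\Psi$ has only $\dim\ker(J+I)$ negative eigenvalues. Hence $T$ has at least $\dim\mathcal H$ eigenvalues in $[1-5\rho,1]$, counted with multiplicity. The same argument applies to $-J$ and $-T$.

The space $\mathcal M_0g$ lies in the range of $\Pi$, and it has dimension $L$ in each eigenspace of $J$. Its part in $\ker(J-I)$ is $G(\mathbb Kx_0)$. So $T^2$ has at least $2L$ eigenvalues in $[1-10\rho,1]$. If some $h$ violates the proposition, we can adjoin $Gh$, and there are at least $2L+1$.

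*A counting polynomial.* Put $\theta'=(1+\theta)/2$ and $K=\lceil8\log D/\log(1/\theta')\rceil$, and define
$$p(t)=\sum_{0\le j\le\delta K}\binom Kj(1-t)^jt^{K-j}.$$
Choose $\delta=\delta(\theta)<1/2$ so small that $(2e/\delta)^{\delta K}\le D^{1/400}$. Then the absolute values of the coefficients of $p$ sum to at most $D^{1/400}$, and all its monomials have degree between $K/2$ and $K$. Thus
$$0\le p\le1\ \text{ on }[0,1],\qquad |p(t)|\le D^{-3}\ \text{ for }|t|\le\theta'.$$
Next choose $\epsilon_0=\epsilon_0(\theta)<(1-\theta)/2$ so small that
$$|1-p(t)|\le4^K\epsilon_0^{\delta K}\le D^{-1}\qquad\text{for }|1-t|\le\epsilon_0.$$
Finally, take $R$ large enough that $10\rho\le\epsilon_0$ and $\|(\mathcal Y\mathcal J)^2-(\mathcal S\mathcal J)^2\|<\epsilon_0$.

By Lemma 9, $(\mathcal S\mathcal J)^2$ is the orthogonal sum of the identity on $\mathcal M_0$ and an operator of norm at most $\theta$. By the Neumann series for the resolvent and continuity of eigenvalues, $(\mathcal Y\mathcal J)^2$ has exactly $2L$ eigenvalues within $\epsilon_0$ of one. The others, at most $D^2$ in number, have modulus at most $\theta'$. Hence
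$$\operatorname{tr}p\big((\mathcal Y\mathcal J)^2\big)=2L+O(D^{-1}).$$
Apply Lemma 7 to each monomial. Since $\rho\le\theta'$, we obtain
$$\mathbb E\operatorname{tr}p(T^2)\le2L+O(D^{-1/400}).$$

On the other hand, the first two paragraphs show that $\operatorname{tr}p(T^2)\ge2L-O(D^{-1})$ almost surely. They also show that $\operatorname{tr}p(T^2)\ge2L+1-O(D^{-1})$ when the proposition's inequality fails. Markov's inequality completes the proof. ∎

### 4.5 Proof of Theorem 4

*Part 1.* With probability at least $1-N^{-1/300}$, the event (9) holds and Proposition 10 holds for all $B$ partitions. We work on this event.

Given $x$, multiply it by a unit scalar so that $h=x-x_0$ has norm $\operatorname{dist}(x,x_0)$. Then
$$h=a\,x_0/\|x_0\|+h',\qquad h'\perp\mathbb Kx_0,$$
with $a$ real and $a\ge-\|x_0\|$. Put $r=\||Ax|-b\|$. Since $\big|\|x\|-\|x_0\|\big|\le r$, we have $|a|\le r+\|h'\|$. So either $r\ge\|h\|/3$, and we are done, or $\|h'\|\ge\|h\|/3$.

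In the second case, use $(I-\Pi)Gh=(I-\Pi)Gh'$, together with Lemma 8 and Proposition 10:
$$\tfrac23R^{-2}\|h\|^2\le C\big(R^{-4}+1/\log N\big)\|h\|^2+C_Rr^2.$$
For $R$ large and then $N$ large, the first term on the right is at most half the left side. Thus $r\ge c_\lambda\|h\|$.

*Part 2.* We may assume $\lambda_N<1/4$. Let $k_0$ attain the minimum defining $\lambda_N$, and put $k=2k_0$. Then $k\le2\lambda_NN<N/2$. Since
$$d\big((m+k)^2-m^2\big)=2\pi\alpha k_0(m+k_0),$$
each illumination changes by at most $2\pi\lambda_N$ under a translation by $k$ pixels along the first axis, within the image.

Let $h$ be the difference of the cyclic translates of $x_0$ by $k$ and by $-k$ along that axis. Let $x_e$ be the restriction of $x_0$ to the pixels with $n_1<k$ or $n_1\ge N-k$.

The array $e^{id_j|n|^2}h$ is close to the difference of the two ordinary translates of the zero-padded array $e^{id_j|n|^2}x_0$. The error has squared norm $O(\lambda_N^2\|x_0\|^2+\|x_e\|^2)$. It is supported in a box of side at most $2N$, so Parseval's identity applies to it on $\Lambda$.

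The transform of that difference of translates is a purely imaginary multiple of the field of $x_0$, namely by the factor $-2i\sin(2\pi k\xi_1/N)$. Therefore
$$\|\operatorname{Re}(\bar\omega\circ Ah)\|^2\le C\big(\lambda_N^2\|x_0\|^2+\|x_e\|^2\big).$$

By Chebyshev's inequality, with probability $1-O(1/N)$ we have:

- $\|x_e\|^2\le C\lambda_N\|x_0\|^2$;
- $\|h\|^2\ge\frac32\|x_0\|^2$;
- $|\langle h,ix_0\rangle|\le\frac12\|x_0\|^2$.

Removing from $h$ its component along $ix_0$ does not change $\operatorname{Re}(\bar\omega\circ Ah)$, and it leaves a vector of norm at least $\|x_0\|$. Hence $1-\sigma_2^2\le C\lambda_N$, and (1) finishes the proof. ∎

## 5 The effect of the phase shift

For Gaussian images, Theorem 4 reduces the choice of $d$ to the single number $\lambda_N$, which can be read from the continued fraction of $2d/\pi$.

*Good choices.* If $d/\pi$ is a quadratic irrational, then $\lambda_N$ is bounded below for all $N$. The size-dependent choice $d=\pi/(2N)$ gives $\lambda_N=1$. Every irrational $\alpha$ also has infinitely many good sizes: $\lambda_N\ge\frac12$ whenever $N$ is the denominator of a convergent of $\alpha$.

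*Bad choices.* A weak shift $\alpha=F/N^2$ with $1\le F\ll N$ gives $\lambda_N\le F/N$. A rational $\alpha$ with denominator $q$ gives $\lambda_N\le q/N$, however large $d$ is. The badly approximable numbers have measure zero, so almost every fixed $d$ has arbitrarily bad sizes.

At such sizes RAAR itself slows down. For $0<\sigma_2<1$, consider the plane spanned by the tangent and normal parts of $Ah$, where $h$ attains $\sigma_2$. The derivative of (5) at the solution preserves this plane, and its characteristic polynomial there is
$$\tau^2-(1-\beta+2\beta\sigma_2^2)\,\tau+\beta\sigma_2^2.$$
One root tends to one as $\sigma_2\to1$.

*The shift of [9].* For $d=3$ we have $\alpha=6/\pi$, and:

| $N$ | 128 | 256 | 512 | 2500 |
|---|---|---|---|---|
| minimizing $k$ | 111 | 122 | 355 | 355 |
| $\lambda_N$ | 0.87 | 0.73 | 0.69 | 0.14 |

The first three sizes are those tested in [9], and all are favorable by this criterion. The drop at $N=2500$ comes from the approximation $\pi\approx355/113$. This comparison is only indicative, since the test images of [9] are not white Gaussian and our constants are not explicit.

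## 6 Conclusion

For white Gaussian images, one oversampled quadratic phase pattern in the real case, or two in the complex case, gives global Lipschitz stability with a size-independent constant exactly when $d/\pi$ is badly approximable. The same condition characterizes a size-independent spectral gap. Under it, RAAR has a size-independent local rate for each $0<\beta<1$, and it has no false fixed points when $\beta$ is close enough to one.

Three questions remain open. The compactness argument in Corollary 3 gives no numerical value for $c_\lambda$. Images with correlated pixels or a nonzero mean are not covered. Finally, the absence of false fixed points does not exclude cycles, so the convergence from a constant image observed in [9] is still unproved.

## References

1. M. H. Hayes, The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform, *IEEE Trans. Acoust. Speech Signal Process.* 30 (1982).
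2. A. Barnett, C. L. Epstein, L. Greengard and J. Magland, Geometry of the phase retrieval problem, arXiv:1808.10747.
3. A. Fannjiang, Absolute uniqueness of phase retrieval with random illumination, *Inverse Problems* 28 (2012).
4. P. Chen and A. Fannjiang, Fourier phase retrieval with a single mask by Douglas–Rachford algorithms, *Appl. Comput. Harmon. Anal.* 44 (2018).
5. E. J. Candès, X. Li and M. Soltanolkotabi, Phase retrieval from coded diffraction patterns, *Appl. Comput. Harmon. Anal.* 39 (2015).
6. G. Huang and S. Li, PhaseLift for coded diffraction patterns: optimal sampling rate, arXiv:2608.02450.
7. J.-F. Cai, Z. Jin, T. Wu and R. Xia, Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns, arXiv:2609.30825.
8. S. Maretzke and T. Hohage, Stability estimates for linearized near-field phase retrieval in X-ray phase contrast imaging, *SIAM J. Appl. Math.* 77 (2017).
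9. J. Li and T. Zhou, On relaxed averaged alternating reflections (RAAR) algorithm for phase retrieval from structured illuminations, arXiv:1607.02138.
10. D. R. Luke, Relaxed averaged alternating reflections for diffraction imaging, *Inverse Problems* 21 (2005).
11. R. Dudeja and M. Bakhshizadeh, Universality of linearized message passing for phase retrieval with structured sensing matrices, arXiv:2008.10503.
12. A. Broder and E. Shamir, On the second eigenvalue of random regular graphs, *Proc. 28th IEEE FOCS* (1987).
13. A. Fannjiang and Z. Zhang, Fixed point analysis of Douglas–Rachford splitting for ptychography and phase retrieval, arXiv:1909.08600.
14. P. Chen, Local saddles of relaxed averaged alternating reflections algorithms on phase retrieval, *Inverse Problems* 38 (2022).
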